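\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathcal{I}}
\begin{document}

\begin{center}
{\Large\textbf{The cost of exact normality for studentized estimators of the drift parameter in the $\alpha$-Brownian bridge}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let the $\alpha$-Brownian bridge $dX_u=-\alpha\frac{X_u}{T-u}du+dW_u$ be observed up to time $t<T$, and put $L=\log\frac{T}{T-t}$. For $\alpha>\frac12$, the Kolmogorov distance between the normalized maximum likelihood estimator and the normal law is known to be of exact order $L^{-1/2}$. We show that a reweighted and studentized estimator removes this error altogether, and we compute the cost. We construct statistics $\widehat\alpha_t$ and $D_t$ such that $D_t(\widehat\alpha_t-\alpha)$ is exactly standard normal for every $t$ and every real $\alpha$, while $D_t^2$ is asymptotic to the observed Fisher information $\II_t$ whenever $\alpha\neq\frac12$. We prove that every exactly normal pair, randomized or not, satisfies $\II_t-D_t^2\geq(1-o_P(1))(2\alpha-1)^{-2}\log L$ at each $\alpha>\frac12$. Our estimator attains this bound at any one prescribed $\alpha>\frac12$, and twice the bound at all the others. Among estimators with adapted weights, the factor $2$ can be lowered only on a Lebesgue null set.
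\end{abstract}

\noindent{\bf Keywords:} $\alpha$-Brownian bridge, Kolmogorov distance, exact normality, Fisher information, lower bound.

\noindent{\bf 2020 Mathematics Subject Classification:} 62F12; 62M05; 60F05.

\section{Introduction}
Given $T>0$ and a standard Brownian motion $W$, the $\alpha$-Brownian bridge is the solution of
\begin{equation}\label{bridge}
X_0=0,\qquad dX_u=-\alpha\frac{X_u}{T-u}\,du+dW_u,\qquad 0\leq u<T.
\end{equation}
One usually takes $\alpha>0$, but the equation makes sense for every real $\alpha$. When the path is observed on $[0,t]$, $0<t<T$, the observed Fisher information and the maximum likelihood estimator (MLE) are
\begin{equation}\label{MLE}
\II_t=\int_0^t\frac{X_u^2}{(T-u)^2}\,du,\qquad
\widetilde\alpha_t=-\frac1{\II_t}\int_0^t\frac{X_u}{T-u}\,dX_u .
\end{equation}
Write $L=\log\frac{T}{T-t}$. The following is known as $t\uparrow T$.
\begin{itemize}
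\item The limit law of the normalized MLE is Cauchy for $0<\alpha<\frac12$, of Dickey--Fuller type for $\alpha=\frac12$, and normal for $\alpha>\frac12$; see Barczy and Pap \cite{BP1,BP2}.
\item For $\alpha>\frac12$, the Kolmogorov distance between $\sqrt{L/(2\alpha-1)}\,(\widetilde\alpha_t-\alpha)$ and the standard normal law lies between two positive multiples of $L^{-1/2}$; see Es-Sebaiy and Moustaaid \cite{EM}, and Kim and Park \cite{KP} for the Ornstein--Uhlenbeck process.
\end{itemize}
This rate is only logarithmic in $T-t$. We ask how much another estimator, with a normalization computed from the data, can improve on it, and how much precision has to be given up in exchange.

A \emph{studentized estimator} at time $t$ is a pair $(\widehat\alpha_t,D_t)$, with $D_t>0$, of measurable functions of $\{X_u,u\leq t\}$ and of an independent uniform random variable. With $Z$ standard normal, its \emph{error} and its \emph{loss of information} are
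\[
\varepsilon_t(\alpha)=\sup_{z\in\R}\left|\PP_\alpha\big(D_t(\widehat\alpha_t-\alpha)\leq z\big)-\PP(Z\leq z)\right|,
\qquad \Delta_t=\II_t-D_t^2 .
\]
The loss compares the confidence interval $\widehat\alpha_t\pm z/D_t$ with the usual interval $\widetilde\alpha_t\pm z/\sqrt{\II_t}$. We call the estimator \emph{exact} if $\varepsilon_t(\alpha)=0$ for all real $\alpha$. We will see that this holds as soon as $\varepsilon_t$ vanishes on some open interval.

Our main result is that, for each $\alpha>\frac12$, every family of exact estimators satisfies
\begin{equation}\label{main}
\Delta_t\geq\frac{\log L}{(2\alpha-1)^2}-O_P\big(\sqrt{\log L}\big)\qquad\text{under }\PP_\alpha,\text{ as }t\uparrow T,
\end{equation}
and that the constant is optimal. More precisely, we prove the following.
\begin{itemize}
\item The bound \eqref{main} already holds if the error is $o((T-t)^{\alpha-1/2})$ uniformly near $\alpha$ and at the point $1-\alpha$. At $\alpha=\frac12$, an exact estimator loses on average at least a fixed fraction of $\II_t$ (Theorem \ref{thm-lower}).
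\item Given $\alpha_0>\frac12$, an explicit weighted version of \eqref{MLE} is exact and satisfies $D_t^2/\II_t\to1$ in probability for all $\alpha\neq\frac12$. Its loss equals the right side of \eqref{main} at $\alpha_0$, and twice that at every other $\alpha>\frac12$ (Theorem \ref{thm-upper}).
\item For estimators with adapted weights, defined in Section 2, this factor $2$ can be lowered only on a Lebesgue null set of parameters (Theorem \ref{thm-two}).
\end{itemize}
Thus, at a given $\alpha>\frac12$, the least relative lengthening of the usual interval that is compatible with exact normality is asymptotic to $\log L/((4\alpha-2)L)$. The lower bound comes from a special feature of \eqref{bridge}: the likelihood ratio between $\alpha$ and $1-\alpha$ depends only on $X_t$, and its logarithm has bounded fluctuations. We do not decide whether an exact estimator without adapted weights can attain \eqref{main} at all $\alpha>\frac12$ at once, and we do not determine the order of the smallest loss for $\alpha<\frac12$.

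Exactly normal estimators have a long history. The sequential MLE of Novikov, Liptser and Shiryaev \cite[Chapter 17]{LS} is exactly normal, but it needs a random observation time. At a fixed time, the continuous version of the sign estimator of So and Shin \cite{SS} is exact, but it keeps only the fraction $2/\pi$ of the information when $\alpha>\frac12$. Our weights are a continuous form of the stick-breaking weights of Hadad et al.\ \cite{HHZWA}, who used them to obtain asymptotic normality in adaptive experiments and suggested basing them on a forecast of the information still to come. For general adaptive regressions, \cite{KDLMW} and \cite{YKZ} give asymptotically normal estimators whose variance is optimal up to logarithmic factors. For \eqref{bridge}, bias corrections are studied in \cite{GT} and exact likelihood ratio tests in \cite{G}. Such tests are not based on a statistic of the form $D_t(\widehat\alpha_t-\alpha)$, so \eqref{main} does not concern them. We know of no earlier lower bound of the type \eqref{main}.

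Section 2 collects the facts that we use. In Section 3 we define the estimator, establish four lemmas, and then prove the three theorems.

\section{Preliminaries}
We refer to \cite{LS,RY} for the stochastic calculus used below.

\medskip\noindent$\bullet$ \textbf{Change of time.} Put $s=\log\frac{T}{T-u}$, $Y_s=X_u/\sqrt{T-u}$ and $\theta=\alpha-\frac12$. By It\^o's formula,
\[
Y_0=0,\qquad dY_s=-\theta Y_s\,ds+dB_s,
\]
for a Brownian motion $B$. Observing $X$ on $[0,t]$ amounts to observing $Y$ on $[0,L]$. Outside the statements of the theorems we index the laws by $\theta$. The parameter $1-\alpha$ then corresponds to $-\theta$, and $e^{-\theta L}=((T-t)/T)^{\alpha-1/2}$. The filtration $(\mathcal F_s)$ is generated by $Y$ and the auxiliary uniform variable. Define
\[
I_s=\int_0^sY_u^2\,du,\qquad S_s=-\int_0^sY_u\,dY_u=\frac{s-Y_s^2}2,\qquad M_s=\int_0^sY_u\,dB_u .
\]
Then $S_s=\theta I_s-M_s$, that is,
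\begin{equation}\label{ito}
2\theta I_s=s-Y_s^2+2M_s .
\end{equation}
We abbreviate $I=I_L$ and $S=S_L$, so that $\II_t=I$ and $\widetilde\alpha_t=\frac12+S/I$. We describe a studentized estimator by $D=D_t$ and $A=D_t(\widehat\alpha_t-\frac12)$. Then $D_t(\widehat\alpha_t-\alpha)=A-\theta D$, and the loss is $\Delta=I-D^2$.

\medskip\noindent$\bullet$ \textbf{Likelihood ratios.} The laws $\PP_\theta$ are equivalent on $\mathcal F_L$, with
\begin{equation}\label{lik}
\frac{d\PP_\eta}{d\PP_\theta}=\exp\Big((\eta-\theta)S-\frac{\eta^2-\theta^2}{2}I\Big).
\end{equation}
By Fernique's theorem, for all $\theta$ and $L$ there is $c>0$ such that $\E_\theta e^{c(|S|+I)}<\infty$.

\medskip\noindent$\bullet$ \textbf{Moment bounds.} Let $\theta>0$ and put
\[
v=\frac1{2\theta}=\frac1{2\alpha-1}.
\]
The variable $Y_s$ is centered Gaussian with variance at most $v$. The equation for $Y$, the Burkholder--Davis--Gundy inequality and \eqref{ito} give, for each $p\geq1$,
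\begin{equation}\label{mom}
\Big\|\sup_{s\leq u\leq s+1}|Y_u|\Big\|_p\leq C,\qquad \|M_s\|_p\leq C\sqrt s,\qquad \|I_s-vs\|_p\leq C(1+\sqrt s).
\end{equation}
By the Borel--Cantelli lemma and the monotonicity of $I_s$, it follows that $I_s-vs=o(s^{3/4})$ almost surely.

\medskip\noindent$\bullet$ \textbf{Estimators with adapted weights.} Let $H$ be a progressively measurable process, which may depend on $L$ but not on $\theta$, with $\int_0^LH_s^2ds=1$ almost surely. Put
\begin{equation}\label{weights}
A=-\int_0^LH_s\,dY_s,\qquad D=\int_0^LH_sY_s\,ds .
\end{equation}
Under $\PP_\theta$, the variable $A-\theta D=-\int_0^LH_sdB_s$ is the terminal value of a continuous martingale with total quadratic variation $1$, so it is standard normal. If $D>0$, we obtain an exact estimator, and we say that it has \emph{adapted weights}. Its loss is nonnegative by the Cauchy--Schwarz inequality, and
\begin{equation}\label{pyth}
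\int_0^L(Y_s-xH_s)^2ds=\Delta+(D-x)^2,\qquad x\in\R .
\end{equation}

\medskip
The letter $C$ stands for constants that do not depend on $s$ or $L$. Limits are taken as $t\uparrow T$, that is, as $L\to\infty$. The notation $U\geq x-O_P(y)$ means that $(x-U)^+/y$ is bounded in probability, and similarly for upper bounds.

\section{Optimal loss of information of exact estimators}
We first define our estimator. Fix $\alpha_0>\frac12$, put $v^\circ=1/(2\alpha_0-1)$, and let
\[
\bar v_s=\frac{1+I_s}{1+s},\qquad g_s=\frac{Y_s^2}{1+I_s},\qquad
\widehat v_s=\begin{cases}v^\circ&\text{if }|\bar v_s-v^\circ|\leq(1+s)^{-1/4},\\ \bar v_s&\text{otherwise.}\end{cases}
\]
The definition of $\widehat v_s$ is Hodges' classical device. For $s<L$, we forecast the remaining information $I_L-I_s$ by
\begin{equation}\label{J}
J_s=(L-s)\widehat v_s+\mathbf 1_{\{I_s>(1+s)^2\}}(1+I_s)\big(e^{g_s(L-s)}-1\big),
\end{equation}
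and we set
\begin{equation}\label{H}
R_s=\exp\Big(-\int_0^s\frac{Y_u^2}{J_u}\,du\Big),\qquad k_s=\sqrt{\frac{R_s}{J_s}},\qquad H_s=k_sY_s .
\end{equation}
These are well defined, and $k_s>0$, because
\begin{equation}\label{Jlow}
J_s\geq(L-s)\min\big(v^\circ,(1+s)^{-1}\big).
\end{equation}
On each path $J_s/(L-s)$ is bounded on $[0,L)$, and $Y_L\neq0$ almost surely. Hence $R_s\to0$ as $s\uparrow L$. Since $H_s^2ds=-dR_s$, we get $\int_0^LH_s^2ds=1$. Also $D=\int_0^Lk_sY_s^2ds>0$. Therefore \eqref{weights} defines an exact, non-randomized estimator. In terms of $X$, with $s(u)=\log\frac T{T-u}$, it reads
\begin{equation}\label{est}
D_t=\int_0^tk_{s(u)}\frac{X_u^2}{(T-u)^2}\,du,\qquad
\widehat\alpha_t=-\frac1{D_t}\int_0^tk_{s(u)}\frac{X_u}{T-u}\,dX_u .
\end{equation}

The theorems rest on four lemmas. The first two concern arbitrary estimators, and the last two serve to analyze \eqref{est}.

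\begin{lemma}\label{lem-rigid}
Fix $L$. Let $(A,D)$ be a studentized estimator such that $A-\theta D$ is standard normal under $\PP_\theta$ for all $\theta$ in a nonempty open interval. Then it is exact, $\Delta\geq0$ almost surely, and $\PP_0(\Delta>0)>0$.
\end{lemma}

\begin{proof}
Write $Z_\theta=A-\theta D$, and let $\Theta$ be the set of $\theta$ for which $Z_\theta$ is standard normal under $\PP_\theta$. By \eqref{lik} and Scheff\'e's lemma, $\theta\mapsto\E_\theta e^{iuZ_\theta}$ is continuous, so $\Theta$ is closed.

Let $\theta$ be an accumulation point of $\Theta$. Choose $\eta\in\Theta\setminus\{\theta\}$ so close to $\theta$ that $\E_\theta[d\PP_\theta/d\PP_\eta]<\infty$. For every $x>0$,
\[
\E_\theta e^{x|Z_\eta|}\leq\Big(\E_\theta\frac{d\PP_\theta}{d\PP_\eta}\Big)^{1/2}\big(\E_\eta e^{2x|Z_\eta|}\big)^{1/2}<\infty .
\]
Hence $D=(Z_\theta-Z_\eta)/(\eta-\theta)$ has all exponential moments under $\PP_\theta$. By the Cauchy--Schwarz inequality, there is a disc centered at $0$, the same for all real $u$, on which
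\[
h\longmapsto\E_\theta\exp\Big(iu(Z_\theta-hD)+h(S-\theta I)-\frac{h^2}2I\Big)
\]
is holomorphic. For real $h$ this function is $\E_{\theta+h}e^{iuZ_{\theta+h}}$. It equals $e^{-u^2/2}$ on a set accumulating at $0$, hence on the whole disc. So $\Theta$ contains a neighborhood of $\theta$. The set of accumulation points of $\Theta$ is thus open, closed and nonempty, which gives $\Theta=\R$.

By \eqref{lik}, the equality $\E_\eta e^{uZ_\eta-u^2/2}=1$ now becomes
\begin{equation}\label{wald}
\E_0\exp\Big(uA+\eta S-\frac{(u+\eta D)^2}2-\frac{\eta^2}2\Delta\Big)=1,\qquad u,\eta\in\R .
\end{equation}
Take $u=-x\eta$ and let $\eta\to\infty$. The integrand tends to infinity on $\{(D-x)^2+\Delta<0\}$, so this event is null by Fatou's lemma. Letting $x$ run over the rationals gives $\Delta\geq0$.

Finally, suppose that $\Delta=0$ almost surely, and put $N=S-AD$. The exponent in \eqref{wald} is then $wA-w^2/2+\eta N$, where $w=u+\eta D$. Let $m>0$ and integrate \eqref{wald} over $|u|\leq m|\eta|+1$. On $\{D\leq m\}$ the variable $w$ covers $[-1,1]$, and $\int_{-1}^1e^{wA-w^2/2}dw\geq2e^{-1/2}$. Therefore
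\[
\E_0\big[e^{\eta N}\mathbf 1_{\{D\leq m\}}\big]\leq e^{1/2}(m|\eta|+1),\qquad\eta\in\R .
\]
Letting $\eta\to\pm\infty$ shows that $N=0$ almost surely on $\{D\le m\}$, for every $m$. So $A$ and $S$ have the same sign. This is impossible, since $\PP_0(A>0)=\frac12$ while $\PP_0(S>0)=\PP(Z^2<1)>\frac12$.
\end{proof}

The next lemma contains the lower bound. It will be applied to the whole path and also to its second half.

\begin{lemma}\label{lem-three}
Fix $\theta>0$. Let $\sigma=0$ or $\sigma=L/2$, and let $h=(\log L)^{-1/2}$. Denote by $\PP'_\eta$ the law under which the drift parameter is $\theta$ on $[0,\sigma]$ and $\eta$ on $(\sigma,L]$. For each $L$, let $A$ and $D$ be real $\mathcal F_L$-measurable variables. Suppose that, for $\eta=-\theta$ and for $\eta=\theta+h$, the law of $A-\eta D$ under $\PP'_\eta$ is within Kolmogorov distance $\varepsilon=o(e^{-\theta L})$ of the standard normal law. Then, under $\PP_\theta$,
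\[
I_L-I_\sigma-D^2\geq v^2\log L-O_P\big(\sqrt{\log L}\big).
\]
\end{lemma}

\begin{proof}
Put $n=L-\sigma$, $S'=S_L-S_\sigma$, $I'=I_L-I_\sigma$, and
\[
\Lambda(\eta)=\log\frac{d\PP_\theta}{d\PP'_\eta}=(\theta-\eta)S'-\frac{\theta^2-\eta^2}2I',\qquad
Q(\eta)=\frac{(A-\eta D)^2}2-\Lambda(\eta).
\]
The function $Q$ is a polynomial of degree at most two, in which $\eta^2$ has the coefficient $-(I'-D^2)/2$. Taking its second divided difference at $-\theta$, $\theta$, $\theta+h$, we find
\begin{equation}\label{divdiff}
I'-D^2=\frac2{2\theta+h}\left(\frac{Q(\theta)-Q(-\theta)}{2\theta}+\frac{Q(\theta)-Q(\theta+h)}h\right).
\end{equation}
Clearly $Q(\theta)\geq0$. We bound the two other values from above.

Let $\eta\in\{-\theta,\theta+h\}$, let $\ell\geq1$ be an integer, and let $a,q$ be real numbers with $a+q>0$. Cutting $[a,a+\ell)$ into unit intervals and using $\PP(Z^2/2>x)\leq e^{-x}/\sqrt x$, we obtain
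\begin{align}
\PP_\theta\big(Q(\eta)>q,\ a\leq\Lambda(\eta)<a+\ell\big)
&\leq\sum_{j=0}^{\ell-1}e^{a+j+1}\,\PP'_\eta\Big(\frac{(A-\eta D)^2}2>a+j+q\Big)\nonumber\\
&\leq\frac{\ell\,e^{1-q}}{\sqrt{a+q}}+2\ell\varepsilon e^{a+\ell}.\label{window}
\end{align}

First take $\eta=-\theta$. The term in $I'$ disappears, and
\[
\Lambda(-\theta)=\theta(n-Y_L^2+Y_\sigma^2)=\theta n+O_P(1).
\]
Fix an integer $m\geq1$ and a real $x$, and apply \eqref{window} with $a=\theta n-m$, $\ell=2m$ and $q=x-\frac12\log L$. Since $\varepsilon e^{\theta n}\to0$ and $n\geq L/2$,
\[
\limsup_{L\to\infty}\PP_\theta\Big(Q(-\theta)>x-\tfrac12\log L\Big)\leq\limsup_{L\to\infty}\PP_\theta\big(|\Lambda(-\theta)-\theta n|\geq m\big)+Cme^{-x},
\]
where $C$ depends only on $\theta$. Letting $x\to\infty$ and then $m\to\infty$ gives
\begin{equation}\label{Q1}
Q(-\theta)\leq-\tfrac12\log L+O_P(1).
\end{equation}

Next take $\eta=\theta+h$. By \eqref{mom},
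\[
\Lambda(\theta+h)=h(M_L-M_\sigma)+\frac{h^2}2I'=\frac{h^2vn}2+O_P(h\sqrt L).
\]
Apply \eqref{window} with $\ell=2\lceil mh\sqrt L\rceil$, $a=(h^2vn-\ell)/2$ and $q=x$. Since $h\sqrt L\to\infty$, we have $\limsup\ell/\sqrt{a+q}\leq Cm$. Since $h\to0$, we have $\ell e^{a+\ell}=e^{o(L)}$, so the last term of \eqref{window} tends to $0$. As before, we conclude that
\begin{equation}\label{Q2}
Q(\theta+h)\leq O_P(1).
\end{equation}
Inserting \eqref{Q1} and \eqref{Q2} into \eqref{divdiff} yields
\[
I'-D^2\geq\frac{\log L}{2\theta(2\theta+h)}-O_P(1/h).
\]
The lemma follows because $h\log L=1/h=\sqrt{\log L}$.
\end{proof}

\begin{lemma}\label{lem-ito}
Let $\theta>0$ and $L\geq2$. For $0\leq s\leq L-1$ define
\[
\mu_s=\int_0^s\frac{Y_u\,dB_u}{L-u},\qquad\nu_s=\frac{M_s}{1+s}.
\]
Let $(\xi_s,w_s)$ be either $(\mu_s,L-s)$ or $(\nu_s,1+s)$. Then $\|\xi_s\|_p\leq Cw_s^{-1/2}$ for each $p\geq1$, and
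\[
\int_0^{L-1}Y_s^2\xi_s^2\,ds=v^2\log L+O_P\big(\sqrt{\log L}\big).
\]
\end{lemma}

\begin{proof}
The moment bound follows from the Burkholder--Davis--Gundy inequality and \eqref{mom}. Put $j=0$ in the first case and $j=1$ in the second. Then $w'=2j-1$, $d\xi=(Y\,dB-j\xi\,ds)/w$ and $d(Y^2)=(1-Y^2/v)\,ds+2Y\,dB$. It\^o's formula for $(w+Y^2)\xi^2$ gives, with all integrals taken over $[0,L-1]$,
\begin{align*}
\frac1v\int Y^2\xi^2ds={}&\int\frac{Y^2}w\,ds+2\int\xi Y\,dB-\big[(w+Y^2)\xi^2\big]_{s=L-1}\\
&+\int\Big(2\xi^2Y+\frac{2\xi Y^3}w\Big)dB+\int\Big(\frac{4\xi Y^2}w-\frac{2j\xi^2Y^2}w+\frac{Y^4}{w^2}\Big)ds .
\end{align*}
In both cases $w\geq1$, $\int w^{-1}ds=\log L$ and $\int w^{-3/2}ds\leq2$. Hence the last three terms are bounded in $L^1(\PP_\theta)$, and $\int\xi Y\,dB$ has variance at most $C\log L$. Finally, integration by parts gives
\begin{equation}\label{ibp}
\int_0^s\frac{Y_u^2/v-1}{w_u}\,du=2\int_0^s\frac{Y_u\,dB_u}{w_u}-\frac{Y_s^2}{w_s}-\int_0^s\frac{w'_uY_u^2}{w_u^2}\,du .
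\end{equation}
The right side is bounded in $L^1(\PP_\theta)$, so $\int Y^2w^{-1}ds=v\log L+O_P(1)$.
\end{proof}

\begin{lemma}\label{lem-loss}
Let $\alpha>\frac12$ and let $H$ be given by \eqref{H}. Put $\kappa=1$ if $\alpha=\alpha_0$ and $\kappa=2$ otherwise. Then
\[
\int_0^L\big(Y_s-\sqrt{Lv}\,H_s\big)^2ds=\kappa v^2\log L+O_P\big(\sqrt{\log L}\big).
\]
\end{lemma}

\begin{proof}
We write $\Gamma$ for almost surely finite random variables that do not depend on $s$ or $L$. Let $v^*_s=v$ if $\kappa=1$ and $v_s^*=\bar v_s$ if $\kappa=2$. Since $\bar v_s-v=o(s^{-1/4})$ almost surely, there is a finite random time $\tau$, not depending on $L$, such that $J_s=(L-s)v^*_s$ for $\tau\leq s<L$. We work on the event $\{\tau\leq L/2\}$, whose probability tends to $1$. Define
\[
U_s=\int_0^s\frac{Y_u^2/v_u^*-1}{L-u}\,du,\qquad V_s=\log\frac{v^*_s}v,\qquad
r=\int_0^\tau\Big(\frac{Y_u^2}{J_u}-\frac{Y_u^2}{(L-u)v_u^*}\Big)du,
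\]
and $G_s=U_s+V_s+r$. By \eqref{Jlow}, $|r|\leq\Gamma/L$ and $1-R_\tau\leq\Gamma/L$. By \eqref{H},
\begin{equation}\label{kG}
R_s=\frac{L-s}L\,e^{-U_s-r},\qquad\sqrt{Lv}\,k_s=e^{-G_s/2},\qquad\tau\leq s<L .
\end{equation}

We now expand $G_s$ for $0\leq s\leq L-1$. By \eqref{ito},
\[
y_s:=\frac{\bar v_s}v-1=2\nu_s+\frac{2\theta-1-Y_s^2}{1+s},\qquad\|y_s\|_p\leq\frac C{\sqrt{1+s}} .
\]
Almost surely $\inf_s\bar v_s>0$. Hence $|V_s-(\kappa-1)y_s|\leq\Gamma y_s^2$ and $|v/v_s^*-1|\leq\Gamma|y_s|$. The second inequality and \eqref{ibp} with $w_u=L-u$ give
\begin{equation}\label{U}
|U_s-2\mu_s|\leq\frac{Y_s^2}{L-s}+\int_0^s\frac{Y_u^2}{(L-u)^2}\,du+\Gamma\int_0^s\frac{Y_u^2|y_u|}{L-u}\,du .
\end{equation}
Splitting the last integral at $L/2$, we see that its $L^p$ norm is at most $CL^{-1/2}(1+\log\frac L{L-s})$. Altogether,
\begin{equation}\label{G}
\big|G_s-2\mu_s-2(\kappa-1)\nu_s\big|\leq\Gamma\rho_s,
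\end{equation}
for a nonnegative process $\rho$ that satisfies, for each $p\geq1$,
\[
\|\rho_s\|_p\leq Cb_s,\qquad b_s=\frac1{1+s}+\frac1{L-s}+\frac1{\sqrt L}\Big(1+\log\frac L{L-s}\Big).
\]
We have $b_s\leq C$ and $\int_0^{L-1}b_s^2ds\leq C$. Moreover,
\[
\E_\theta\int_0^{L-1}Y_s^2|\mu_s\nu_s|\,ds\leq C\int_0^{L-1}\frac{ds}{\sqrt{(1+s)(L-s)}}\leq C .
\]
Thus \eqref{G}, Lemma \ref{lem-ito} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{G23}
\int_0^{L-1}Y_s^2G_s^2\,ds=4\kappa v^2\log L+O_P\big(\sqrt{\log L}\big),\qquad\int_0^{L-1}Y_s^2|G_s|^3ds=O_P(1).
\end{equation}

We also have $\sup_{s\leq L-1}(|U_s|+|G_s|)=O_P(1)$. Indeed, $|V_s|\leq\Gamma$, and $\sup|\mu_s|=O_P(1)$ by Doob's inequality. The two integrals in \eqref{U} increase with $s$ and are $O_P(1)$ at $s=L-1$. Lastly, \eqref{mom} gives $\E_\theta\sup_{s\leq L-1}Y_s^4/(L-s)^2\leq C\sum_{i\geq1}i^{-2}$.

Since $|(1-e^{-x/2})^2-x^2/4|\leq C|x|^3e^{|x|}$, it follows from \eqref{kG} and \eqref{G23} that
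\[
\int_\tau^{L-1}\big(Y_s-\sqrt{Lv}\,H_s\big)^2ds=\kappa v^2\log L+O_P\big(\sqrt{\log L}\big).
\]
The integral over $[0,\tau]$ is at most $2I_\tau+2Lv(1-R_\tau)\leq\Gamma$. The integral over $[L-1,L]$ is at most $2(I_L-I_{L-1})+2LvR_{L-1}$, which is $O_P(1)$ by \eqref{kG}.
\end{proof}

We can now prove the main results, beginning with the lower bounds.

\begin{theorem}\label{thm-lower}
For each $t\in(0,T)$, let $(\widehat\alpha_t,D_t)$ be a studentized estimator.
\begin{itemize}
\item[(a)] Let $\alpha>\frac12$ and $\delta>0$. Suppose that, as $t\uparrow T$,
\[
\varepsilon_t(1-\alpha)+\sup_{\alpha\leq\beta\leq\alpha+\delta}\varepsilon_t(\beta)=o\big((T-t)^{\alpha-1/2}\big).
\]
Then, under $\PP_\alpha$,
\[
\Delta_t\geq\frac{\log L}{(2\alpha-1)^2}-O_P\big(\sqrt{\log L}\big).
\]
\item[(b)] Suppose that each $\varepsilon_t$ vanishes on some nonempty open interval. Then the estimators are exact, $\Delta_t\geq0$ almost surely, and the conclusion of (a) holds at every $\alpha>\frac12$.
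\item[(c)] There is an absolute constant $c>0$ such that, for all $T$ and $t$, every exact estimator satisfies $\E_\alpha[\Delta_t/\II_t]\geq c$ at $\alpha=\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{lem-three} with $\sigma=0$. Part (b) follows from Lemma \ref{lem-rigid} and (a).

For (c), we may assume $L=1$. Indeed, passing to $Y_{Ls}/\sqrt L$ replaces $(\theta,I,A,D)$ by $(\theta L,I/L^2,A,D/L)$, which preserves both exactness and $\Delta/I$. If (c) fails, there are exact estimators $(A_n,D_n)$ with $\E_0[1-D_n^2/I]\to0$. As $D_n^2\leq I$, we get $D_n\to\sqrt I$ in $\PP_0$-probability.

Each $A_n$ is standard normal under $\PP_0$. So, along a subsequence, $(Y,A_n)$ converges in law in $C[0,1]\times\R$ to a pair $(Y,A)$, and $A$ can be realized as a function of $Y$ and of an independent uniform variable. The density $e^{\theta S-\theta^2I/2}$ is a continuous function of $Y$, and its law is integrable and does not depend on $n$. By uniform integrability, for every $\theta$ and every bounded continuous $f$,
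\[
\E_0\big[f(A-\theta\sqrt I)\,e^{\theta S-\theta^2I/2}\big]=\lim_n\E_0\big[f(A_n-\theta D_n)\,e^{\theta S-\theta^2I/2}\big]=\E f(Z).
\]
Thus $(A,\sqrt I)$ is an exact estimator with zero loss, which contradicts Lemma \ref{lem-rigid}.
\end{proof}

Since $\alpha_0$ is arbitrary, the next theorem shows that the constant in Theorem \ref{thm-lower}(a) and (b) cannot be increased at any $\alpha>\frac12$.

\begin{theorem}\label{thm-upper}
Fix $\alpha_0>\frac12$. The estimator \eqref{est} is exact for every $t\in(0,T)$, and it has the following properties under $\PP_\alpha$ as $t\uparrow T$.
\begin{itemize}
\item[(a)] If $\alpha>\frac12$, then, with $\kappa=1$ for $\alpha=\alpha_0$ and $\kappa=2$ otherwise,
\[
\Delta_t=\frac{\kappa\log L}{(2\alpha-1)^2}+O_P\big(\sqrt{\log L}\big),\qquad
\widehat\alpha_t-\widetilde\alpha_t=O_P\Big(\frac{\sqrt{\log L}}L\Big).
\]
\item[(b)] If $\alpha<\frac12$, then $\Delta_t/\II_t\to0$ almost surely.
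\end{itemize}
\end{theorem}

\begin{proof}
Exactness was checked after \eqref{Jlow}.

(a) By \eqref{pyth} and Lemma \ref{lem-loss}, $0\leq\Delta=O_P(\log L)$. Hence $D^2=I-\Delta=Lv+O_P(\sqrt L)$, and so $D-\sqrt{Lv}=O_P(1)$. A second use of \eqref{pyth} and Lemma \ref{lem-loss} gives the expansion of $\Delta$. The stochastic integral $N=\int_0^L(Y_s-\sqrt{Lv}\,H_s)\,dB_s$ has quadratic variation $O_P(\log L)$, so $N=O_P(\sqrt{\log L})$. It remains to note that
\[
\widehat\alpha_t-\widetilde\alpha_t=\frac{M_L}I-\frac1D\int_0^LH_s\,dB_s=\frac NI+\Big(\frac{\sqrt{Lv}}I-\frac1D\Big)\int_0^LH_s\,dB_s,
\]
where the factor in parentheses is $O_P(1/L)$.

(b) Let $\gamma=-\theta>0$. Almost surely, $e^{-\gamma s}Y_s=\int_0^se^{-\gamma u}dB_u$ has a nonzero limit, so $I_se^{-2\gamma s}$ has a positive limit. Since $M$ has quadratic variation $I_s$, we also have $M_s=o(I_s^{2/3})$ almost surely. Fix a path with these properties. By \eqref{ito}, $g_s=2\gamma+o(1/s)$. There is a time $\tau$ after which $I_s>(1+s)^2$, $\widehat v_s=\bar v_s$ and $\gamma\leq g_s\leq3\gamma$. By \eqref{Jlow} on $[0,\tau]$ and \eqref{J} on $[\tau,L/2]$,
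\[
\int_0^{L/2}\frac{Y_s^2}{J_s}\,ds\leq O(1/L)+\frac{3\gamma L}{e^{\gamma L/2}-1}\longrightarrow0,
\]
so $R_{L/2}\to1$.

Now let $L/2\leq s<L$ and $K_s=I_L-I_s$. Since $g_s$ is the derivative of $\log(1+I_s)$, we have $K_s=(1+I_s)(e^{\bar g(L-s)}-1)$, where $\bar g$ is the mean of $g$ over $[s,L]$. Uniformly in $s$, $|\bar g-g_s|=o(1/L)$. Because $0\leq\partial_g\log(e^{gx}-1)\leq x+1/g$, the second term of \eqref{J} equals $(1+o(1))K_s$ uniformly in $s$. The first term of \eqref{J} is at most $1/(\gamma(1+s))$ times the second. So there is $\delta=\delta_L\to0$ such that $|K_s/J_s-1|\leq\delta$ on $[L/2,L)$. With $K=K_{L/2}$, this gives
\[
R_s\geq R_{L/2}\Big(\frac{K_s}K\Big)^{1+\delta},\qquad k_s^2\geq\frac{(1-\delta)R_{L/2}}K\Big(\frac{K_s}K\Big)^{\delta}.
\]
Substituting $x=K_s/K$, we obtain
\[
D\geq\int_{L/2}^Lk_sY_s^2\,ds\geq\sqrt{(1-\delta)R_{L/2}K}\int_0^1x^{\delta/2}dx .
\]
Since $K/I\to1$ and $D^2\leq I$, it follows that $D^2/I\to1$.
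\end{proof}

Our last result shows that the factor $2$ is unavoidable for adapted weights. The second half of the path costs $v^2\log L$ by Lemma \ref{lem-three}. The first half costs as much again, because the weights have to learn $\alpha$. For that part we use the argument behind Rissanen's lower bound on prediction errors \cite{R}.

\begin{theorem}\label{thm-two}
For each $t\in(0,T)$, let $(\widehat\alpha_t,D_t)$ be an estimator with adapted weights. For every $\kappa<2$ and every compact interval $\mathcal K\subset(\frac12,\infty)$,
\[
\lim_{t\uparrow T}\int_{\mathcal K}\PP_\alpha\Big(\Delta_t\leq\frac{\kappa\log L}{(2\alpha-1)^2}\Big)\,d\alpha=0 .
\]
In particular, the set of $\alpha>\frac12$ at which this probability tends to $1$ for some $\kappa<2$ is Lebesgue null.
\end{theorem}

\begin{proof}
We may assume $\kappa>1$. After subdividing $\mathcal K$, we may also assume that $\theta$ ranges over an interval $[a,b]\subset(0,\infty)$ with $(\kappa-1)b^2/a^2<\lambda<\lambda'<1$ for some $\lambda,\lambda'$. Fix $\theta\in[a,b]$ and let $\Omega_\theta=\{\Delta\leq\kappa v^2\log L\}$. On this event $D^2=Lv+O_P(\sqrt L)$, so \eqref{pyth} gives
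\begin{equation}\label{total}
\int_0^L\big(Y_s-\sqrt{Lv}\,H_s\big)^2ds\leq\kappa v^2\log L+O_P(1)\qquad\text{on }\Omega_\theta .
\end{equation}

Consider the second half of the path. The variable $R=\int_{L/2}^LH_s^2ds=1-\int_0^{L/2}H_s^2ds$ is $\mathcal F_{L/2}$-measurable. On $(L/2,L]$, put $H'=H/\sqrt R$ if $R>0$ and $H'=\sqrt{2/L}$ if $R=0$. Let $A'=-\int_{L/2}^LH'_sdY_s$ and $D'=\int_{L/2}^LH'_sY_sds$. With $\sigma=L/2$, the variable $A'-\eta D'$ is standard normal under $\PP'_\eta$ for every $\eta$. Since $H=\sqrt R\,H'$ almost everywhere on $(L/2,L]$, Lemma \ref{lem-three} yields
\begin{equation}\label{second}
\int_{L/2}^L\big(Y_s-\sqrt{Lv}\,H_s\big)^2ds\geq I_L-I_{L/2}-D'^2\geq v^2\log L-O_P\big(\sqrt{\log L}\big).
\end{equation}

On the first half, define $\theta_s$ by letting $\sqrt{\theta_s}$ be the point of $[\sqrt a,\sqrt b]$ nearest to $\sqrt{L/2}\,H_s/Y_s$, with $\theta_s=a$ if $Y_s=0$. This process is progressively measurable and does not depend on $\theta$. It satisfies
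\[
\big|Y_s-\sqrt{Lv}\,H_s\big|\geq|Y_s|\frac{|\sqrt\theta-\sqrt{\theta_s}|}{\sqrt\theta}\geq\frac{|Y_s|\,|\theta-\theta_s|}{2b}.
\]
Put $F_\theta=\int_0^{L/2}(\theta-\theta_s)^2Y_s^2ds$. By \eqref{total}, \eqref{second} and the choice of $\lambda$,
\begin{equation}\label{Fsmall}
\PP_\theta\big(\Omega_\theta\cap\{F_\theta>\lambda\log L\}\big)\longrightarrow0 .
\end{equation}

Define a measure $\PP^*$ on $\mathcal F_{L/2}$, of total mass at most $1$, by
\[
\frac{d\PP^*}{d\PP_0}=\exp\Big(-\int_0^{L/2}\theta_sY_s\,dY_s-\frac12\int_0^{L/2}\theta_s^2Y_s^2\,ds\Big).
\]
Let $p_\theta=d\PP_\theta/d\PP^*$ on $\mathcal F_{L/2}$. Under $\PP_\theta$,
\[
\log p_\theta=\frac12F_\theta-\int_0^{L/2}(\theta-\theta_s)Y_s\,dB_s .
\]
The stochastic integral has quadratic variation $F_\theta$. Stopping it when its quadratic variation reaches $\lambda\log L$ and applying Chebyshev's inequality, we get
\[
\PP_\theta\big(F_\theta\leq\lambda\log L,\ p_\theta>L^{\lambda'/2}\big)\leq\frac C{\log L}.
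\]
Moreover, by \eqref{mom}, the event $\Omega'_\theta=\{|S_{L/2}/I_{L/2}-\theta|\leq L^{-1/2}\log L\}$ has $\PP_\theta$-probability tending to $1$. Combining these two facts with \eqref{Fsmall} and using dominated convergence in $\theta$, we obtain
\begin{align*}
\int_a^b\PP_\theta(\Omega_\theta)\,d\theta
&\leq o(1)+\int_a^b\PP_\theta\big(\Omega'_\theta\cap\{p_\theta\leq L^{\lambda'/2}\}\big)\,d\theta\\
&\leq o(1)+L^{\lambda'/2}\int_a^b\PP^*(\Omega'_\theta)\,d\theta
\leq o(1)+2L^{(\lambda'-1)/2}\log L,
\end{align*}
where the last step is Fubini's theorem. This tends to $0$ because $\lambda'<1$. The final assertion follows from Fatou's lemma, applied for each rational $\kappa<2$.
\end{proof}

\end{document}
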